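\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{times}

\newcommand{\ind}{{\bf 1}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bD}{\mathbb{D}}
\newcommand{\ii}{\mathrm{i}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{\bf Necessary and Sufficient Conditions for the Convergence of Superpositions of
Markov ON/OFF Sources to Coverage Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the row sums of triangular arrays of independent stationary Markov ON/OFF sources with
arbitrary real intensities and arbitrary switching rates. We give explicit conditions on these
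parameters which are necessary and sufficient for tightness in the Skorokhod space, given
tightness at one instant. For asymptotically negligible arrays we obtain necessary and sufficient
conditions for convergence and identify the limits. The conditions are the same for the $J_1$ and
$M_1$ topologies. This extends a limit theorem of Makatis and Zazanis, which requires a common ON
rate and moment bounds. We also determine which of their generalized coverage processes are limits
of negligible arrays of such sources.

\vspace{0.2in}\noindent{\small\textsc{Keywords:} ON/OFF sources, Coverage process, Trawl process,
Tightness, Infinite divisibility}
\end{abstract}

\section{Introduction}

We determine when a superposition of many independent, individually negligible, stationary Markov
ON/OFF sources converges in distribution in $\bD[0,T]$. Makatis and Zazanis \cite{MZ} introduced
the generalized coverage processes with infinitely divisible finite dimensional distributions
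(GCID processes), a class closely related to the trawl processes of Barndorff-Nielsen \cite{BN}.
Their limit theorem \cite[Theorem 10]{MZ} obtains some of these processes from Markov sources. It
assumes that all sources leave the ON state at the same rate $\mu$, that the intensities are
positive and satisfy moment bounds up to order four, and that small intensities make no
contribution in the limit. The limit then has finite variance, no Gaussian component, and
correlation function $e^{-\mu t}$. They suggest that the moment assumptions might be relaxed.

Theorem \ref{th:main} below removes all of these restrictions and gives conditions that are
necessary as well as sufficient. In the setting of \cite{MZ} it shows that convergence at a single
instant already implies convergence in $\bD[0,T]$ (Corollary \ref{cor:common}).

Most of the work concerns unbounded switching rates. Fast sources which are invisible in the finite
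dimensional distributions can destroy tightness in three ways. A single source may emit a tall,
short pulse. Small pulses of very different durations may be nested one inside another. Finally,
many sources of comparable speed may have a large joint fluctuation. We measure each effect by a
deterministic functional of the parameters, and prove that there is no other obstruction.

Section 2 describes the limit processes, and Section 3 gives upper and lower bounds for the
supremum of a superposition. Section 4 discusses related work and contains the limit theorem.
Consequences and examples are given in Section 5.

\section{The runs of a Markov source and mixed coverage processes}

A source with parameters $(\lambda,\mu,r)$, where $\lambda,\mu>0$ and $r\in\bR$, is the process
$r\xi(t)$, where $\xi$ is a stationary right continuous Markov chain on $\{0,1\}$ which leaves $0$
(OFF) at rate $\lambda$ and leaves $1$ (ON) at rate $\mu$. Since $r\xi=r-r(1-\xi)$, and arbitrary
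centering constants will be allowed, the two states may be interchanged. {\bf We therefore assume
throughout, without loss of generality, that $\lambda\le\mu$.} Put
\[
\alpha=\lambda+\mu,\qquad p=\lambda/\alpha,\qquad w=p(1-p),\qquad \tau(r)=\max(-1,\min(r,1)),
\]
so that $p/2\le w\le p\le 1/2$. As is usual for dynamical bits \cite{BHPS}, we may construct $\xi$
from a Poisson clock of rate $\alpha$. At each ring the state is replaced by a new, independent
Bernoulli$(p)$ variable.

Fix $t_1<\dots<t_d$. The rings divide $\{1,\dots,d\}$ into {\em runs}, maximal sets of consecutive
indices whose times are not separated by a ring. The set $\{k,\dots,l\}$ is a run with probability
\[
a_{kl}(\alpha)=\bigl(1-e^{-\alpha(t_k-t_{k-1})}\bigr)\,e^{-\alpha(t_l-t_k)}\,
\bigl(1-e^{-\alpha(t_{l+1}-t_l)}\bigr),
\]
where the first factor is omitted if $k=1$ and the last if $l=d$. For real
$\theta_1,\dots,\theta_d$ write $\Theta_{kl}=\theta_k+\dots+\theta_l$. Each index belongs to
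exactly one run, so $\sum_{k\le l}a_{kl}(\alpha)\Theta_{kl}=\Theta_{1d}$.

Let $g(\theta,r)=(e^{\ii\theta r}-1-\ii\theta\tau(r))/\tau(r)^2$ and $g(\theta,0)=-\theta^2/2$.
This is a bounded continuous function of $r$. The exponent of an infinitely divisible law has a
unique representation
\begin{equation}\label{LK}
\psi(\theta)=\ii\gamma\theta+\int_\bR g(\theta,r)\,\kappa(dr)
\end{equation}
with $\kappa$ a finite measure. Given also a concave distribution function $H$ on $[0,\infty)$ with
$H(0)=0$, the GCID process of \cite[Theorem 3]{MZ} is the stationary process whose joint
characteristic exponent at $t_1,\dots,t_d$ is
\[
\sum_{k\le l}\psi(\Theta_{kl})
\bigl[H(t_l-t_{k-1})-H(t_l-t_k)-H(t_{l+1}-t_{k-1})+H(t_{l+1}-t_k)\bigr],
\]
with $t_0=-\infty$, $t_{d+1}=\infty$. For $H(t)=1-e^{-\alpha t}$ the bracket equals
$a_{kl}(\alpha)$. We need to allow the rate to depend on the intensity.

\begin{definition}
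Let $\gamma\in\bR$ and let $K$ be a finite measure on $\bR\times[0,\infty)$. A {\em mixed coverage
process} with characteristics $(\gamma,K)$ is a process $Z$ such that
\begin{equation}\label{mixed}
\log\bE\, e^{\ii\sum_l\theta_lZ(t_l)}
=\ii\gamma\Theta_{1d}+\int\sum_{k\le l}a_{kl}(\alpha)\,g(\Theta_{kl},r)\,K(dr,d\alpha).
\end{equation}
\end{definition}

If $K$ has finite support, this is a sum of independent GCID processes and, for $\alpha=0$,
processes constant in time. Existence for general $K$ follows by weak approximation. If
$K=\kappa\otimes\pi$, with $\pi$ a probability measure on $(0,\infty)$, then $Z$ is the GCID
process with exponent (\ref{LK}) and
\begin{equation}\label{Hpi}
H(t)=\int(1-e^{-\alpha t})\,\pi(d\alpha).
\end{equation}

\begin{lemma}\label{le:ident}
For $t>0$, the law of $(Z(0),Z(t))$ determines the measure
$\kappa_t(A)=\int_{A\times[0,\infty)} e^{-\alpha t}\,dK$. These laws, for $t$ in a dense subset of
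$(0,T)$, determine $(\gamma,K)$.
\end{lemma}
\begin{proof}
By (\ref{mixed}) with $d=2$, the Gaussian component of the pair has off-diagonal covariance
$\kappa_t(\{0\})$. The restriction of its L\'evy measure to the diagonal is the image of
$\tau(r)^{-2}\kappa_t(dr)$, $r\ne0$, under $r\mapsto(r,r)$. This determines $\kappa_t$. The
function $t\mapsto\kappa_t(A)$ is analytic on $(0,\infty)$ and is the Laplace transform of
$K(A\times\cdot)$. Hence $K$ is determined, and then so is $\gamma$.
\end{proof}

\section{Two functionals of the parameters and bounds for the supremum of a superposition}

In this section we fix finitely many independent sources $r_j\xi_j$. For a set $F$ of indices
write $\lambda(F)=\sum_{j\in F}\lambda_j$ and $p(F)=\sum_{j\in F}p_j$. Put
\[
N_k=\exp(2^k),\qquad u_k=2^{k-3},\qquad I_k=\{j:N_k<\alpha_j\le N_{k+1}\}.
\]
We call $I_k$ the $k$th {\em block}. Note that $N_{k+1}=N_k^2=e^{16u_k}$.

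\begin{definition}\label{def:func}
For integers $4\le l<k$ and $m\ge4$ let
\begin{align*}
q(l,k)&=\min\Bigl\{x\ge0:\ \sum_j\lambda_j\ind(N_l<\alpha_j\le N_k,\ |r_j|>x)<N_l\Bigr\},\\
V(m)&=\sup\Bigl\{\sum_{i=1}^Lq(k_{i-1},k_i):\ L\ge1,\ m\le k_0<k_1<\dots<k_L\Bigr\}.
\end{align*}
For $k\ge4$ and $v>0$ let
\begin{align*}
\Phi_k(v)&=\prod_{j\in I_k}\Bigl(1+2w_j\bigl[\cosh\bigl(u_k\min(|r_j|/v,1)\bigr)-1\bigr]\Bigr),\\
\beta_k&=\inf\{v>0:\ \Phi_k(v)\le e^{u_k}\},\qquad U(m)=\sum_{k\ge m}\beta_k .
\end{align*}
\end{definition}

Informally, a window of length $1/N_l$ is likely to contain a pulse of height $q(l,k)$ lasting
at least $1/N_k$, and $V$ adds such heights along nested windows. The number $\beta_k$ measures
the joint fluctuations of the sources in one block.

Both $V$ and $U$ are finite and nonincreasing, and vanish for large $m$. By extending a sequence
$k_0<\dots<k_L$ to the left we see that
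\begin{equation}\label{super}
q(l,k)\le V(l)-V(k).
\end{equation}
The function $\Phi_k$ is continuous and nonincreasing, with limit $1$ at infinity. Hence
$\Phi_k(\beta_k)=e^{u_k}$ whenever $\beta_k>0$.

\begin{proposition}[Upper bound]\label{prop:upper}
Let $m\ge4$ and $\epsilon>0$, and suppose that $\Delta:=V(m)+U(m)+2^{1-m}\le1$. Let
$A=\{j:\alpha_j>N_{m+2},\ |r_j|\le\epsilon\}$. Then
\[
\bP\Bigl(\sup_{0\le t\le T}\Bigl|\sum_{j\in A}r_j(\xi_j(t)-p_j)\Bigr|>130\Delta+2\epsilon\Bigr)
\le(1+T)\rho_m,
\]
where $\rho_m=\sum_{l\ge m}\bigl((l+1)^2N_l^{-2}+2e^{-u_l}\bigr)$.
\end{proposition}
\begin{proof}
For $i\ge m$ put $d_i=V(i)-V(i+1)+\beta_i+2^{-i}$, so that $\sum_{i\ge m}d_i=\Delta$. Let
$D(l,k)=d_l+\dots+d_k$. Denote by $k(j)$ the index of the block containing $j$, and define
\[
F_l=\{j\in A:\ k(j)\ge l+2,\ |r_j|>2D(l,k(j))\},\qquad l\ge m.
\]
Call $j\in A$ {\em large} if it belongs to some $F_l$, and {\em small} otherwise.

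We first show that
\begin{equation}\label{rateF}
\lambda(F_l)\le(l+1)N_l,\qquad p(F_l)\le(l+1)N_l^{-3}\le1 .
\end{equation}
Since $2^{-l}\le D(l,k)\le1$, we can divide $F_l$ into $l+1$ classes according to the integer
$s\in\{0,\dots,l\}$ for which $2^{-s-1}<D(l,k(j))\le2^{-s}$. Let $k^*$ be the greatest block index
in a given nonempty class. Every $j$ in that class satisfies $N_l<\alpha_j\le N_{k^*+1}$ and, by
(\ref{super}),
\[
|r_j|>2^{-s}\ge D(l,k^*)\ge q(l,k^*+1).
\]
By the definition of $q$, the sum of the $\lambda_j$ over the class is less than $N_l$. This gives
the first inequality in (\ref{rateF}). The second follows because $p_j=\lambda_j/\alpha_j$ and
$\alpha_j>N_l^4$ on $F_l$.

If two sources of $F_l$ are ON simultaneously during $[0,T]$, then either two are ON at time $0$,
or one switches ON while another is ON. The probability of this is at most
\[
p(F_l)^2+T\lambda(F_l)p(F_l)\le(1+T)(l+1)^2N_l^{-2}.
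\]
Outside the union of these events we have $\sum_{j\in F_l}\xi_j(t)\le1$ for all $l\ge m$ and
$t\le T$.

Put $x_m=\epsilon$ and $x_l=2D(l-1,l+2)$ for $l>m$, so that $\sum_lx_l\le\epsilon+8\Delta$. If $j$
is large, the integers $l$ with $j\in F_l$ form an interval $[i,k(j)-2]$. If $i=m$ we use
$|r_j|\le x_m$. If $i>m$, then $j\notin F_{i-1}$, and so
$|r_j|\le2D(i-1,k(j))\le x_i+\dots+x_{k(j)-2}$. In both cases $|r_j|\le\sum_lx_l\ind(j\in F_l)$.
Thus, outside the above events, for all $t\le T$,
\begin{equation}\label{large}
\sum_{j\ \rm large}|r_j|(\xi_j(t)+p_j)
\le\sum_{l\ge m}x_l\Bigl(\sum_{j\in F_l}\xi_j(t)+p(F_l)\Bigr)\le2\epsilon+16\Delta .
\end{equation}

A small source in $I_k$, $k\ge m+2$, is not in $F_{k-2}$, so $|r_j|\le v_k:=2D(k-2,k)$. Since
$v_k>\beta_k$, we have $\Phi_k(v_k)\le e^{u_k}$. Apply Lemma \ref{le:max} of the Appendix to the
small sources of $I_k$, with $y_j=u_kr_j/v_k$ and $x=19u_k$. The product $\Phi$ in that lemma is at
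most $\Phi_k(v_k)$. Hence the centered sum of these sources is bounded in absolute value by
$19v_k$ on $[0,T]$, except with probability
\[
2e^{-19u_k}\bigl(e^{u_k}+Te^{16u_k}e^{3u_k/2}\bigr)\le2(1+T)e^{-u_k}.
\]
Finally $19\sum_kv_k\le114\Delta$. Together with (\ref{large}) this proves the assertion.
\end{proof}

For the converse we symmetrize. Let $(\xi_j')$ be an independent copy of $(\xi_j)$ and set
\[
\eta_j=\xi_j-\xi_j',\qquad Y_k=\sum_{j:\,\alpha_j>N_k}r_j\eta_j,\qquad
M(k,h)=\bE\max_{0\le t\le h}Y_k(t).
\]
We shall use the contraction principle in the following form. For independent symmetric bounded
processes $\zeta_j$ and a bounded function $z$, the quantity
$\bE\sup_t(z(t)+\sum_ja_j\zeta_j(t))$ is convex and even in each $a_j$, and therefore nondecreasing
in each $|a_j|$. In particular $M(k,h)$ is nonincreasing in $k$. It is also nonnegative and
nondecreasing in $h$.

\begin{proposition}[Lower bound]\label{prop:lower}
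There are absolute constants $c>0$ and $m_0$ such that, for $m\ge m_0$,
\[
M(m,1/N_{m-2})\ge c\,\bigl(V(m)+U(m)\bigr).
\]
\end{proposition}
\begin{proof}
We establish the two inequalities
\begin{align}
M(l,1/N_l)&\ge c_1\,q(l,k)+M(k,1/N_k),&&4\le l<k,\label{rec1}\\
M(k,1/N_{k-2})&\ge\beta_k/8+M(k+1,1/N_{k-1}),&&k\ge m_0,\label{rec2}
\end{align}
where $c_1>0$ is absolute. Iterating them and using the monotonicity of $M$ gives
$M(m,1/N_{m-2})\ge\max(c_1V(m),U(m)/8)$, which suffices. By monotonicity again, we may assume
that $q(l,k)>0$ in (\ref{rec1}) and $\beta_k>0$ in (\ref{rec2}).

{\em Proof of (\ref{rec1}).} Put $h_0=1/N_l$ and $h=1/N_k\le h_0/4$. Let
$G=\{j:N_l<\alpha_j\le N_k\}$ and $G'=\{j\in G:|r_j|\ge q(l,k)\}$. The minimality of $q(l,k)$ gives
$\lambda(G')h_0\ge1$. For $j\in G'$ let $E_j$ be the event that the pair $(\xi_j,\xi_j')$ starts
at $(0,0)$, makes its first jump at a time $s_j\in(h,h_0-h]$, and does not jump in $(s_j,s_j+h]$.
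Since $2\lambda_j\le\alpha_j\le1/h$,
\[
\bP(E_j)=(1-p_j)^2e^{-2\lambda_jh}\bigl(1-e^{-2\lambda_j(h_0-2h)}\bigr)e^{-\alpha_jh}
\ge\tfrac14e^{-2}\bigl(1-e^{-\lambda_jh_0}\bigr).
\]
These probabilities sum to at least $\frac14e^{-2}(1-e^{-1})$. By independence, $E=\bigcup_jE_j$
has probability at least $2c_1$, for an absolute constant $c_1>0$. On $E$ let $j^*$ be the least
index for which $E_j$ occurs. Then $\eta_{j^*}$ vanishes on $[0,h]$ and has a constant value
$\pm1$ on $[s_{j^*},s_{j^*}+h]$.

With independent random signs $\varepsilon_j$, the process
$Y_k+\sum_{j\in G}\varepsilon_jr_j\eta_j$ has the law of $Y_l$. Let $J=[s_{j^*},s_{j^*}+h]$ if $E$
occurs and $\varepsilon_{j^*}r_{j^*}\eta_{j^*}(s_{j^*})>0$, and let $J=[0,h]$ otherwise. We
evaluate the process at the first point $t^*$ of $J$ at which $Y_k$ attains its maximum over $J$.
Since $Y_k$ is stationary and independent of $J$, we have $\bE Y_k(t^*)=M(k,h)$. Now condition on
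all the processes $\eta_j$. On $E$, the point $t^*$ depends on no sign other than
$\varepsilon_{j^*}$. The term $j^*$ therefore has conditional mean $|r_{j^*}|/2$, and the other
terms of the sum have conditional mean zero. Off $E$ they all have conditional mean zero. This
proves (\ref{rec1}).

{\em Proof of (\ref{rec2}).} Put $u=u_k$, $h=1/N_{k-1}$ and
$L=\lfloor N_{k-2}/2\rfloor=\lfloor e^{2u}/2\rfloor$. The intervals $J_i=[(2i-2)h,(2i-1)h]$,
$1\le i\le L$, lie in $[0,1/N_{k-2}]$. Let $z_i$ be the maximum of $Y_{k+1}$ on $J_i$, first
attained at $t_i$. Then $\bE z_i=M(k+1,h)$. Denote by $\bE'$ expectation conditional on $Y_{k+1}$.

For $j\in I_k$ let $\chi_j$ be the indicator of the event that the clocks of $\xi_j$ and $\xi_j'$
both ring in every gap between consecutive intervals $J_i$. Then
$\bE\chi_j\ge1-2Le^{-N_kh}\ge1/2$. Given the $\chi_j$, the processes $\eta_j$ remain independent
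and symmetric. Given $\chi_j=1$, the values $\eta_j(t_1),\dots,\eta_j(t_L)$ are independent copies
of $\eta_j(0)$. Let $\eta_{ij}$ be such copies, independent of each other and of everything else,
and put
\[
y_j=u\min(|r_j|/\beta_k,1),\qquad S_i=\sum_{j\in I_k}y_j\eta_{ij}.
\]
We apply in turn the contraction principle conditionally on the $\chi_j$, Jensen's inequality, and
the contraction principle again:
\begin{align*}
\bE'\max_iY_k(t_i)&\ge\bE'\max_i\Bigl(z_i+\sum_{j\in I_k}r_j\chi_j\eta_{ij}\Bigr)
\ge\bE'\max_i\Bigl(z_i+\sum_{j\in I_k}r_j(\bE\chi_j)\eta_{ij}\Bigr)\\
&\ge\bE'\max_i\Bigl(z_i+\frac{\beta_k}{2u}S_i\Bigr)
\ge\frac1L\sum_iz_i+\frac{\beta_k}{2u}\,\bE\max_iS_i .
\end{align*}
For the last step choose an index maximizing $S_i$, breaking ties at random. This index is
uniformly distributed.

It remains to show that $\bE\max_iS_i\ge u/4$. We have $\bE e^{S_1}=\Phi_k(\beta_k)=e^u$, so
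Lemma \ref{le:tail} of the Appendix gives $\bP(S_1>u/2)\ge e^{-3u/2}/4$. In the identity
\[
\bE\max_iS_i=\int_0^\infty\bigl[\bP(\max_iS_i>x)-\bP(\max_iS_i<-x)\bigr]dx
\]
the integrand is nonnegative by symmetry. For $x<u/2$ it is at least
$1-\exp(-Le^{-3u/2}/4)-2^{-L}$, which exceeds $1/2$ once $k$ is at least an absolute constant $m_0$.
\end{proof}

\section{The limit theorem for triangular arrays with arbitrary rates}

Much of the literature on ON/OFF sources concerns the integrated input over long time intervals;
see Mikosch et al.\ \cite{MRRS}. For the superposition itself, the closest earlier result is
\cite[Theorem 10]{MZ}. Hahn \cite{Hahn} gives conditions, some necessary and some sufficient, for
the central limit theorem in $\bD[0,1]$ for identically distributed processes. Grahovac, Kevei and
Sauri \cite{GKS} give sufficient conditions for trawl and other mixed moving average processes to
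have c\`adl\`ag paths. Sa\"es and Seuret \cite{SS} count overlapping pulses in their study of sums
of random pulses.

Exact criteria for continuity are known for random Fourier series (Talagrand \cite{Tal}). For
general infinitely divisible processes, Bednorz and Martynek \cite{BM} proved Talagrand's
conjecture that the expected supremum is accounted for by a part controlled by chaining and a part
without cancellation. The division into small and large sources in Proposition \ref{prop:upper}
follows that idea. What is needed here, in addition, is an evaluation of both parts in terms of the
parameters. Doubly exponential blocks and nested intervals are classical tools for random series
\cite{Kahane}, and $\beta_k$ is an exponential analogue of Lata{\l}a's functional for moments of
independent sums \cite{Latala}.

For each $n$ consider finitely many independent sources with parameters
$(\lambda_{nj},\mu_{nj},r_{nj})$, where $\lambda_{nj}\le\mu_{nj}$. For given constants $c_n$ let
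\[
X_n(t)=\sum_jr_{nj}\xi_{nj}(t),\qquad Z_n(t)=X_n(t)-c_n .
\]
Denote by $V_n$, $U_n$, $\beta_{nk}$ the quantities of Definition \ref{def:func} for the $n$th row,
and put
\[
K_n=\sum_jw_{nj}\tau(r_{nj})^2\,\delta_{(r_{nj},\alpha_{nj})},\qquad
b_n=\sum_jp_{nj}\tau(r_{nj}).
\]
The array is {\em uniformly asymptotically negligible} (u.a.n.) if
$\max_j\bP(|r_{nj}\xi_{nj}(0)|>\epsilon)\to0$ for every $\epsilon>0$, or equivalently if
$\max_jp_{nj}|\tau(r_{nj})|\to0$. Our conditions are
\begin{align*}
&\text{(B.1)}&&\lim_{a\to\infty}\limsup_{n\to\infty}
\sum_j\lambda_{nj}\ind(\alpha_{nj}>a,\ |r_{nj}|>\epsilon)=0\quad\text{for every }\epsilon>0,\\
&\text{(B.2)}&&\lim_{m\to\infty}\limsup_{n\to\infty}V_n(m)=0,\\
&\text{(B.3)}&&\lim_{m\to\infty}\limsup_{n\to\infty}U_n(m)=0,\\
&\text{(B.4)}&&K_n\to K\text{ weakly, for a finite measure $K$ on }\bR\times[0,\infty),
\text{ and }b_n-c_n\to\gamma\in\bR.
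\end{align*}

\begin{proposition}\label{prop:fdd}
For a u.a.n.\ array satisfying (B.4), the finite dimensional distributions of $Z_n$ converge to
those given by (\ref{mixed}).
\end{proposition}
\begin{proof}
Consider one source. Put $z=w\tau(r)^2$ and $f(\theta)=\bE e^{\ii\theta(r\xi(0)-p\tau(r))}$. For
bounded $\theta$, uniformly in the parameters,
\begin{equation}\label{one}
f(\theta)=1+z\bigl(g(\theta,r)+O(p|\tau(r)|)\bigr).
\end{equation}
For $|r|>1$ this follows from $f(\theta)=e^{-\ii\theta p\tau(r)}(1+p(e^{\ii\theta r}-1))$ and
$p-w=p^2$. For $|r|\le1$ expand the exponential and use
$\bE(\xi(0)-p)^s=w[(1-p)^{s-1}-(-p)^{s-1}]$. This equals $w$ for $s=2$, and differs from $w$ by at
most $spw$ for $s\ge3$.

Conditionally on the clock, the joint characteristic function of $r\xi(t_l)-p\tau(r)$, $l\le d$, is
the product of $f(\Theta_{kl})$ over the runs $\{k,\dots,l\}$. By (\ref{one}), and since
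$z\le p|\tau(r)|$, its expectation is
\[
1+z\Bigl(\sum_{k\le l}a_{kl}(\alpha)g(\Theta_{kl},r)+O(p|\tau(r)|)\Bigr).
\]
The sum is a bounded continuous function of $(r,\alpha)$. The row sums of the numbers $z$ are the
total masses of the $K_n$, and so are bounded, while $\max_jp_{nj}|\tau(r_{nj})|\to0$. Taking the
product over the row and letting $n\to\infty$ gives (\ref{mixed}).
\end{proof}

We recall two known results. Write $\|x\|_\delta=\sup_{0\le t\le\delta}|x(t)-x(0)|$. Let
$\omega(x,\delta)$ be the supremum, over $t_1<t_2<t_3\le t_1+\delta$ in $[0,T]$, of the distance
from $x(t_2)$ to the segment joining $x(t_1)$ and $x(t_3)$. The $M_1$ topology on $\bD[0,T]$ is
Polish and is weaker than the usual Skorokhod topology $J_1$. If $\{Z_n\}$ is $M_1$-tight, then
$\{Z_n(0)\}$ is tight and, for every $\epsilon>0$,
\begin{align}
\lim_{\delta\downarrow0}\limsup_n\bP(\|X_n\|_\delta>\epsilon)&=0,\label{right}\\
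\lim_{\delta\downarrow0}\limsup_n\bP(\omega(X_n,\delta)>\epsilon)&=0;\label{M1}
\end{align}
see \cite[Sections 12.8 and 12.12]{Whitt}. Secondly, let $S=\sum_j\zeta_j$ be a finite sum of
independent symmetric random vectors. The contraction principle for tails and the
Hoffmann-J{\o}rgensen inequality \cite[Theorem 4.4 and Proposition 6.8]{LT} give
\begin{gather}
\bP\Bigl(\Bigl\|\sum_ja_j\zeta_j\Bigr\|>x\Bigr)\le2\,\bP(\|S\|>x)
\quad\text{if all }|a_j|\le1,\label{contr}\\
\bE\|S\|^2\le90\quad\text{if all }\|\zeta_j\|\le2\text{ and }\bP(\|S\|>1)\le1/72.\label{HJ}
\end{gather}

\begin{theorem}\label{th:main}
Let $T>0$.
\begin{itemize}
\item[(a)] For every array as above, $\{Z_n\}$ is tight in $\bD[0,T]$ if and only if $\{Z_n(0)\}$
is tight and (B.1)--(B.3) hold.
\item[(b)] For a u.a.n.\ array, $Z_n$ converges in distribution in $\bD[0,T]$ if and only if
(B.1)--(B.4) hold. The limit is then the mixed coverage process with characteristics $(\gamma,K)$.
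\end{itemize}
Both statements hold for the $J_1$ topology and for the $M_1$ topology.
\end{theorem}
\begin{proof}
We begin with a consequence of the tightness of $\{Z_n(0)\}$. We have
\[
|\bE e^{\ii\theta Z_n(0)}|^2=\prod_j\bigl(1-2w_{nj}(1-\cos\theta r_{nj})\bigr)
\le\exp\Bigl(-2\sum_jw_{nj}(1-\cos\theta r_{nj})\Bigr).
\]
Hence for each $\epsilon>0$ there is $\theta_0>0$ such that
$\sum_jw_{nj}(1-\cos\theta r_{nj})\le\epsilon$ for all $n$ and all $\theta\in[0,\theta_0]$.
Average over this interval and use $1-x^{-1}\sin x\ge c\,\tau(x)^2$, with $c>0$ absolute. This
gives
\begin{equation}\label{marg}
\sup_n\sum_jw_{nj}\tau(r_{nj})^2<\infty,\qquad
\lim_{R\to\infty}\sup_n\sum_jp_{nj}\ind(|r_{nj}|>R)=0 .
\end{equation}
The rest of the proof is in three parts.

\paragraph{Part 1. The conditions in (a) imply $J_1$-tightness.}
Fix $\epsilon\in(0,1)$. By (B.1)--(B.3) we can choose $m$ so that $(1+T)\rho_m\le\epsilon$ and, for
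all large $n$,
\[
V_n(m)+U_n(m)+2^{1-m}\le\epsilon,\qquad
(1+T)\sum_j\lambda_{nj}\ind(\alpha_{nj}>N_{m+2},|r_{nj}|>\epsilon)\le\epsilon .
\]
By (\ref{marg}) we can then choose $R\ge1$ so that
$(1+TN_{m+2})\sum_jp_{nj}\ind(|r_{nj}|>R)\le\epsilon$ for all $n$.

Let $X_n^\circ$ be the sum of the sources with $\alpha_{nj}\le N_{m+2}$ and $|r_{nj}|\le R$. By
(\ref{marg}) and Lemma \ref{le:slow} of the Appendix, $\{X_n^\circ-X_n^\circ(0)\}$ is $J_1$-tight.
By Proposition \ref{prop:upper}, for large $n$ the centered sum of the sources with
$\alpha_{nj}>N_{m+2}$ and $|r_{nj}|\le\epsilon$ is bounded by $132\epsilon$ on $[0,T]$, except with
probability $\epsilon$. A source is ON at some time in $[0,T]$ with probability at most
$p+T\lambda$. Since $\lambda=p\alpha$, our choices ensure that all remaining sources are OFF
throughout $[0,T]$, except with probability $2\epsilon$. Thus, for large $n$,
\[
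\bP\Bigl(\sup_{t\le T}\bigl|Z_n(t)-Z_n(0)-X_n^\circ(t)+X_n^\circ(0)\bigr|>264\epsilon\Bigr)
\le3\epsilon .
\]
Adding a function $y$ to a path increases its Skorokhod modulus by at most $2\sup|y|$, and adding a
constant does not change it. Since $\{Z_n(0)\}$ is tight and $\epsilon$ is arbitrary, the
suprema $\sup_t|Z_n(t)|$ are tight and the moduli of the $Z_n$ are asymptotically small in
probability. This is $J_1$-tightness \cite[Theorem 13.2]{Bill}.

\paragraph{Part 2. $M_1$-tightness implies (B.1)--(B.3).}
Let $\delta<T/2$ and $F=\{j:\alpha_{nj}>2/\delta,\ |r_{nj}|>\epsilon\}$. For $j\in F$ we have
$\mu_{nj}>1/\delta$. Hence, with probability at least $\frac14(1-e^{-\lambda_{nj}T/2})$, source $j$
starts OFF, switches ON before $T/2$, and switches OFF again within time $\delta$. At least one
source of $F$ does so with probability at least
\begin{equation}\label{spike}
1-\exp\bigl(-\tfrac14(1-e^{-\lambda(F)T/2})\bigr).
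\end{equation}
Different sources almost surely have no common jumps. So on this event $X_n$ has jumps of opposite
signs, both larger than $\epsilon$ in size, at times $s<t\le s+\delta$. If the first jump is
upward, then $\max(X_n(s),X_n(t-))$ exceeds both $X_n(s-)$ and $X_n(t)$ by more than $\epsilon$.
The other case is symmetric. Hence $\omega(X_n,2\delta)>\epsilon$, and (B.1) follows from
(\ref{M1}) and (\ref{spike}).

Next let $\widetilde Y_n=\sum_j\tau(r_{nj})\eta_{nj}$. By (\ref{contr}),
\[
\bP(\|\widetilde Y_n\|_\delta>\epsilon)
\le2\,\bP\Bigl(\Bigl\|\sum_jr_{nj}\eta_{nj}\Bigr\|_\delta>\epsilon\Bigr)
\le4\,\bP(\|X_n\|_\delta>\epsilon/2).
\]
By (\ref{right}), inequality (\ref{HJ}) applies to $\widetilde Y_n$ for small $\delta$ and large
$n$. It gives
$\bE\|\widetilde Y_n\|_\delta\le\epsilon+(90\,\bP(\|\widetilde Y_n\|_\delta>\epsilon))^{1/2}$, and
therefore
\[
\lim_{\delta\downarrow0}\limsup_n\bE\|\widetilde Y_n\|_\delta=0.
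\]
Mark with a tilde the functionals computed from the intensities $\tau(r_{nj})$.
Proposition \ref{prop:lower}, the contraction principle and $\bE\widetilde Y_n(0)=0$ give, for
$m\ge m_0$,
\[
c\bigl(\widetilde V_n(m)+\widetilde U_n(m)\bigr)\le\bE\max_{t\le1/N_{m-2}}\widetilde Y_n(t)
\le\bE\|\widetilde Y_n\|_{1/N_{m-2}}.
\]
Now $\widetilde q=\min(q,1)$, and $\widetilde\Phi_k(v)=\Phi_k(v)$ for $v\le1$. Consequently
$V_n(m)=\widetilde V_n(m)$ and $U_n(m)=\widetilde U_n(m)$ as soon as
$\widetilde V_n(m)+\widetilde U_n(m)<1$. This proves (B.2) and (B.3). Since $J_1$-tightness implies
$M_1$-tightness, (a) is established.

\paragraph{Part 3. Convergence.}
Let the array be u.a.n. If (B.1)--(B.4) hold, Proposition \ref{prop:fdd} gives convergence of the
finite dimensional distributions, and (a) then gives $J_1$-tightness. Hence $Z_n$ converges for
$J_1$, and so also for $M_1$. The limit satisfies (\ref{mixed}) for times outside a countable
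subset of $(0,T)$, and by right continuity for all times.

Conversely, suppose that $Z_n$ converges for $M_1$ to a process $Z$. Then (B.1)--(B.3),
(\ref{right}) and (\ref{marg}) hold. Moreover
\begin{align*}
\bE e^{\ii\theta(X_n(t)-X_n(0))}
&=\prod_j\bigl(1-2w_{nj}(1-e^{-\alpha_{nj}t})(1-\cos\theta r_{nj})\bigr)\\
&\le\exp\Bigl(-\sum_{j:\,\alpha_{nj}>1/t}w_{nj}(1-\cos\theta r_{nj})\Bigr).
\end{align*}
By (\ref{right}) the left side is close to $1$, uniformly in $\theta\in[0,1]$, for small $t$ and
large $n$. Taking logarithms and averaging over $\theta$, we obtain
$\lim_{t\downarrow0}\limsup_nK_n(\bR\times(1/t,\infty))=0$. With (\ref{marg}) this shows that
$\{K_n\}$ is weakly relatively compact.

Along a subsequence on which $K_n\to K$, the variables $X_n(0)-b_n$ converge in law by
Proposition \ref{prop:fdd}. Since $X_n(0)-c_n$ is tight, $b_n-c_n$ is bounded along this
subsequence, and converges to some $\gamma$ along a further one. For all but countably many
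$t\in(0,T)$ the process $Z$ is almost surely continuous at $t$. For such $t$ the pair
$(Z(0),Z(t))$ has the law given by (\ref{mixed}). By Lemma \ref{le:ident}, $(\gamma,K)$ does not
depend on the subsequence. This is (B.4).
\end{proof}

\section{Further consequences and examples}

We first return to the setting of \cite{MZ}.

\begin{corollary}\label{cor:common}
Suppose that $\mu_{nj}=\mu$ for all $n,j$ and that $\max_j\lambda_{nj}\to0$. Then $Z_n$ converges
in distribution in $\bD[0,T]$ if and only if $Z_n(0)$ converges in distribution. The limit is the
GCID process with this limiting marginal law and with $H(t)=1-e^{-\mu t}$.
\end{corollary}
\begin{proof}
The array is u.a.n., and (B.1)--(B.3) hold because the rates are bounded. If $Z_n(0)$ converges,
then $\{Z_n\}$ is tight. By Theorem \ref{th:main}(b) every limit point has
$K=\kappa\otimes\delta_\mu$, and so is determined by its marginal law. The converse is clear.
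\end{proof}

The marginals converge under Assumptions A.1, A.2 and A.4 of \cite{MZ}, by Proposition 8 there.
Hence the moment assumptions A.3, A.5 and A.6 can be deleted from \cite[Theorem 10]{MZ}.

For many arrays with unbounded rates, (B.2) and (B.3) reduce to a series of the Dudley--Fernique
type familiar from Gaussian processes. For a single row put
$\sigma_k^2=\sum_{j\in I_k}w_j\tau(r_j)^2$, and write $\sigma_{nk}$ for this quantity in row $n$.

\begin{lemma}\label{le:var}
If $k\ge4$ and $\sum_{j\in I_k}w_j\ind(|r_j|>4^{-k})\le1/N_{k-1}$, then, with $C$ absolute,
\[
\beta_k\le C(2^{k/2}\sigma_k+2^{-k}),\qquad 2^{k/2}\sigma_k\le C(\beta_k+2^{-k/2}).
\]
\end{lemma}
\begin{proof}
Let $u=u_k$ and $s^2=\sum_{j\in I_k}w_jr_j^2\ind(|r_j|\le4^{-k})$, so that
$s\le\sigma_k\le s+2^{-k}$. Take $v\ge2^{-k}$. A source with $|r_j|\le4^{-k}$ has
$y_j:=u|r_j|/v\le1/8$, and contributes between $w_jy_j^2/2$ and $2w_jy_j^2$ to $\log\Phi_k(v)$.
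The other sources together contribute at most $2e^u/N_{k-1}\le u/2$. Hence
\[
\frac{u^2s^2}{2v^2}\le\log\Phi_k(v)\le\frac{2u^2s^2}{v^2}+\frac u2 .
\]
Take $v=\max(2^{-k},2s\sqrt u)$ for the first assertion and $v=\max(2^{-k},\beta_k)$ for the second.
\end{proof}

\begin{corollary}\label{cor:var}
If $\sup_n\sum_j\lambda_{nj}|\tau(r_{nj})|^s<\infty$ for some $s>0$, then (B.2) holds, and (B.3) is
equivalent to
\begin{equation}\label{dudley}
\lim_{m\to\infty}\limsup_{n\to\infty}\sum_{k\ge m}2^{k/2}\sigma_{nk}=0 .
\end{equation}
\end{corollary}
\begin{proof}
Let $C$ be the supremum. In every row $\tau(q(l,k))^sN_l\le C$, so
$V_n(m)\le\sum_{l\ge m}(C/N_l)^{1/s}$ for large $m$. The sum in the hypothesis of
Lemma \ref{le:var} is at most $C4^{ks}/N_k$. The lemma therefore applies for all large $k$,
uniformly in $n$.
\end{proof}

We can now say exactly which GCID processes arise from Markov sources.

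\begin{corollary}\label{cor:gcid}
A nondegenerate GCID process is the limit in $\bD[0,T]$, for every $T$, of the processes $Z_n$ of
some u.a.n.\ array if and only if $H$ has the form (\ref{Hpi}) for a probability measure $\pi$ on
$(0,\infty)$ such that
\begin{itemize}
\item[(i)] $\int\alpha\,\pi(d\alpha)<\infty$, if the marginal law is not Gaussian;
\item[(ii)] $\sum_k2^{k/2}\,\pi((N_k,N_{k+1}])^{1/2}<\infty$, if the marginal law is Gaussian.
\end{itemize}
\end{corollary}
\begin{proof}
Let the marginal exponent be (\ref{LK}), with $\kappa\ne0$. Suppose that the process is such a
limit, so that (B.1)--(B.4) hold. Reading its bivariate laws as in Lemma \ref{le:ident} gives
$\kappa_t=(1-H(t))\kappa$ for all $t>0$. By uniqueness of Laplace transforms, $K=\kappa\otimes\pi$
and (\ref{Hpi}) holds. Also $\pi(\{0\})=0$, since $H(\infty)=1$.

In case (i) choose $\epsilon$ with $\kappa(|r|>2\epsilon)>0$, and let
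$\Lambda_n=\sum_j\lambda_{nj}\ind(|r_{nj}|>2\epsilon)$. Each source switches at rate at least
$\lambda_{nj}$, so $\bP(\|X_n\|_\delta>\epsilon)\ge1-e^{-\delta\Lambda_n}$. By (\ref{right}) the
sequence $\Lambda_n$ is bounded. Since $\alpha w\le\lambda$, the portmanteau theorem gives
$\int\alpha\ind(|r|>2\epsilon)\,dK\le\liminf\Lambda_n<\infty$, which is (i).

In case (ii) $K$ is concentrated on $\{r=0\}$. So for each $k\ge4$, Lemma \ref{le:var} applies to
all sufficiently late rows. Moreover
$\kappa(\bR)\pi((N_k,N_{k+1}])\le\liminf_n(\sigma_{nk}^2+\sigma_{n,k+1}^2)$. Fatou's lemma and
(B.3) now give (ii).

For the converse, divide $(0,n]$ into finitely many intervals $(a,b]$ of length at most $1/n$, none
having an $N_k$ in its interior. Let $\pi_n$ place the $\pi$-mass of each interval at its
$\pi$-barycenter. Choose finitely supported measures $\kappa_n\to\kappa$, of mass $\kappa(\bR)$,
with no atom at $0$. In case (ii) take $\kappa_n=\kappa(\bR)\delta_{1/n}$. Represent an atom
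$(r,\alpha)$ of $\kappa_n\otimes\pi_n$, of mass $z$, by $L$ identical sources with
$Lw\tau(r)^2=z$, where $L$ is so large that $p\le1/(n+1)$. With $c_n=b_n-\gamma$, the array is
u.a.n.\ and satisfies (B.4).

We have $\sigma_{nk}^2\le\kappa(\bR)\pi((N_k,N_{k+1}])$, so (\ref{dudley}) holds in both cases.
Recall that $\lambda\le2\alpha w$. In case (i), for $a=0$ or $a=N_k$,
\[
\sum_j\lambda_{nj}\tau(r_{nj})^2\ind(\alpha_{nj}>a)
\le2\kappa(\bR)\int_{(a,\infty)}\alpha\,\pi(d\alpha).
\]
This gives (B.1) and the hypothesis of Corollary \ref{cor:var} with $s=2$. In case (ii), (B.1) is
trivial and that hypothesis holds with $s=3$. Theorem \ref{th:main} completes the proof.
\end{proof}

The next three examples show that none of (B.1)--(B.3) can be omitted. In each of them the array is
u.a.n.\ and (B.4) holds with $c_n=0$, $\gamma=0$ and $K=0$, so the finite dimensional distributions
converge to those of the zero process. Note that $\beta_k=0$ if $I_k$ contains at most one source.

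\begin{example}
Let row $n$ consist of one source with $\lambda=1$, $\mu=n$ and $r=1$. Then $V_n=U_n=0$, and only
(B.1) fails.
\end{example}

\begin{example}
Let row $n$ consist of the sources $j=n+1,\dots,2n$, with $\alpha_{nj}=N_{j+1}$,
$\lambda_{nj}=N_j$, and a common intensity $r_n\downarrow0$. Then (B.1) holds and $U_n=0$. Since
$q(j,j+1)=r_n$ for each of these $j$, we have $V_n(m)=nr_n$ for $n\ge m$. Hence $X_n$ converges in
$\bD[0,T]$ if and only if $nr_n\to0$. For $r_n=1/n$ only (B.2) fails, although
$\bP(X_n(t)\ne0)\le n/N_{n+1}$ for every $t$.
\end{example}

\begin{example}
Let row $n$ consist of $2^n$ sources with $\alpha=N_{n+1}$, $p=2^{-n}$ and $r=n2^{-n}$. They all
lie in $I_n$, so $V_n(m)\le n2^{-n}$, and (B.1) and (B.2) hold. So does (\ref{dudley}), because
$\sigma_{nn}\le n2^{-n}$. However, for large $n$,
\[
\log\Phi_n(1/8)=2^n\log\bigl(1+2w(\cosh n-1)\bigr)>u_n .
\]
Thus $\beta_{nn}\ge1/8$ and (B.3) fails. In general, therefore, (B.3) cannot be replaced by the
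variance condition (\ref{dudley}).
\end{example}

The last example shows that steps across many blocks are needed in the definition of $V$.

\begin{example}
Let row $n$ consist of the sources $j=4,\dots,n$, with $\alpha_j=N_{j+1}$,
$\lambda_j=N_{\lfloor j/2\rfloor}$ and $r_j=(\log j)^{-a}$, where $a>0$. Since $\sum_jp_j<\infty$,
the sequence $X_n(0)$ converges. Also (B.1) holds and $U_n=0$. The rates $\lambda_j$ with
$l\le j<2l$ sum to at most $lN_{l-1}<N_l$, while $\lambda_{2l}=N_l$. Hence $q(l,k)=r_{2l}$ if
$2l<k$ and $2l\le n$, and $q(l,k)=0$ otherwise. It follows that
$\lim_nV_n(m)=\sum_{i\ge0}r_{2l_i}$, where $l_0=m$ and $l_{i+1}=2l_i+1$. By
Theorem \ref{th:main}(a), $\{X_n\}$ is tight if and only if $a>1$.
\end{example}

\appendix
\section{Appendix}
\subsection{Two estimates for finite families of Markov sources}

\begin{lemma}\label{le:max}
Consider finitely many independent sources with $\alpha_j\le a$. For real $y_j$ let
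$S(t)=\sum_jy_j(\xi_j(t)-p_j)$ and $\Phi=\prod_j(1+2w_j(\cosh y_j-1))$. Then, for $x>0$,
\[
\bP\bigl(\sup_{t\le T}|S(t)|\ge x\bigr)\le2e^{-x}\bigl(\Phi+Ta\Phi^{3/2}\bigr).
\]
\end{lemma}
\begin{proof}
Regard $f_j=e^{y_j(\xi_j-p_j)}$ and $f=\prod_jf_j$ as functions of the state of the chain
$(\xi_j)_j$. We have $\bE f_j\,\bE f_j^{-1}=1+2w_j(\cosh y_j-1)$, and $\bE f_j^{-1}\ge1$ by
Jensen's inequality. Hence $\bE f\le\Phi$. By the clock construction, the generator $\mathcal L$
of the chain satisfies
\[
\mathcal Lf=f\sum_j\alpha_j\Bigl(\frac{\bE f_j}{f_j}-1\Bigr).
\]
Under the probability measure with density $f/\bE f$, the variables $\bE f_j/f_j-1$ are
independent, with mean zero and variance $2w_j(\cosh y_j-1)$. These variances sum to at most
$\Phi$. The Cauchy--Schwarz inequality gives $\bE|\mathcal Lf|\le a\Phi^{3/2}$.

The process $e^{S(t)}+\int_0^t|\mathcal Lf(\xi(s))|\,ds$ is a nonnegative submartingale, with mean
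at most $\Phi+Ta\Phi^{3/2}$ at time $T$. Apply Doob's inequality, and repeat the argument with
$-y_j$ in place of $y_j$.
\end{proof}

\begin{lemma}\label{le:slow}
If an array satisfies $\alpha_{nj}\le a$, $|r_{nj}|\le R$ and $\sum_jw_{nj}r_{nj}^2\le C$ for all
$n,j$, then $\{X_n-X_n(0)\}$ is $J_1$-tight.
\end{lemma}
\begin{proof}
Omitting $n$, we have $X(t)-X(0)=W(t)+\int_0^tB(s)\,ds$. Here $W$ is a martingale with predictable
quadratic variation $\int_0^tQ(s)\,ds$, and
\[
B=-\sum_jr_j\alpha_j(\xi_j-p_j),\qquad Q=\sum_jr_j^2\bigl(\lambda_j(1-\xi_j)+\mu_j\xi_j\bigr).
\]
These two processes are stationary, with $\bE B^2\le a^2C$, $\bE Q\le2aC$ and
$\mathsf{Var}\,Q\le a^2R^2C$. For a stopping time $\sigma\le T$ and $\delta\le1$, optional stopping
and the Cauchy--Schwarz inequality give
\[
\bE|X(\sigma+\delta)-X(\sigma)|
\le\bigl(\delta(T+1)\bE B^2\bigr)^{1/2}+\bigl(\delta(T+1)\bE Q^2\bigr)^{1/4}.
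\]
Thus increments after stopping times tend to zero in probability as $\delta\to0$, uniformly in $n$
and $\sigma$. The marginals are tight, since $\bE(X(t)-X(0))^2\le2C$. These are the hypotheses of
Aldous' tightness criterion \cite[Theorem 1]{Aldous}.
\end{proof}

\subsection{A lower bound for a tail probability}

The following lemma uses the stopping argument of Kahane and Hoffmann-J{\o}rgensen.

\begin{lemma}\label{le:tail}
Let $u\ge2$, and let $S$ be a finite sum of independent symmetric random variables, each bounded in
absolute value by $u$. If $\bE e^S=e^u$, then $\bP(S>u/2)\ge e^{-3u/2}/4$.
\end{lemma}
\begin{proof}
Let $\sigma$ be the first index $l$ for which the partial sum $S_l$ exceeds $u/2$, with
$\sigma=\infty$ if there is none. On $\{\sigma=l\}$ we have $S_l\le3u/2$. The remainder $S-S_l$ is
symmetric and independent of the first $l$ summands, and $\bE e^{S-S_l}\le e^u$ because
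$\bE e^{S_l}\ge1$. Hence
\[
e^u\le e^{u/2}+e^{5u/2}\,\bP(\sigma<\infty),
\]
so $\bP(\sigma<\infty)\ge e^{-3u/2}/2$. By the symmetry of the remainders,
$\bP(S>u/2)\ge\frac12\bP(\sigma<\infty)$.
\end{proof}

\end{document}
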